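# A Short Proof of the Mean Square Approximation Theorem for the Backpropagation Neural Network

Claude

*Autonomous unpublished manuscript*

## I Introduction

This paper gives a short proof of Hecht-Nielsen's approximation theorem [7, Theorem 1]: every $L_2$ function from $[0,1]^n$ to $\mathbf{R}^m$ can be approximated, with arbitrarily small mean squared error, by a network with one hidden layer of logistic units and a linear output layer. The proof uses the power series of the exponential function and two basic facts about the Lebesgue integral, namely bounded convergence and the density of step functions. It uses no Fourier analysis, no duality, and no form of the Weierstrass approximation theorem. An Appendix, which the proof does not need, writes out the weights and treats other sigmoids and input densities.

The theorem was reached by several routes at nearly the same time. Hecht-Nielsen expanded the target in a multiple Fourier series and fitted each sinusoid with a staircase of sigmoids. Cybenko [4] combined the Hahn–Banach and Riesz theorems with the uniqueness of Fourier transforms, Funahashi [6] started from a Fourier integral representation, and Hornik, Stinchcombe, and White [8] used the Stone–Weierstrass theorem. Later proofs obtain polynomials by differentiating with respect to the weights, and then invoke the density of polynomials [12,15]. Each of these arguments reduces the problem to a classical completeness theorem in several variables.

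A more elementary tradition, going back at least to Lapedes and Farber [11], builds localized bumps and adds them up. It spends a second hidden layer on forming the bumps, and so does not prove the theorem. Likewise, the recent elementary proofs of uniform approximation by Monico [13] and Sung [17] use three and two hidden layers, respectively.

The proof below makes the bumps with one hidden layer. Its main device, the approximation of a step by the power series of $\exp(-e^{kt})$, is borrowed from Phragmén's inversion formula for the Laplace transform [16], [1, Section 2.3]. The sources of the other ideas, and a comparison with the shortest earlier proof known to me, are given in Section V.

## II Network Architecture

Only the forward pass of the network is relevant. As in [7], the input layer is counted as a layer, and the sigmoid is

$$s(t)=\frac{1}{1+e^{-t}}.$$

> **Definition:** A *three-layer backpropagation network* with $n$ inputs, $M$ hidden units, and $m$ outputs computes a function $\mathbf{B}=(B_1,\dots,B_m)$ of the form
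> $$B_l(\mathbf{x})=v_{l0}+\sum_{i=1}^{M}v_{li}\,s(\mathbf{w}_i\cdot\mathbf{x}+w_{i0}), \tag{1}$$
> where the weights $\mathbf{w}_i\in\mathbf{R}^n$ and $w_{i0},v_{li}\in\mathbf{R}$ are arbitrary.

Since $M$ may be any finite number, the functions computed by networks with one output form a vector space.

## III Mean Squared Error

Inputs are drawn uniformly from the unit cube, so the mean squared error with which $\mathbf{B}$ approximates $f=(f_1,\dots,f_m)$ is

$$F=\int_{[0,1]^n}|f(\mathbf{x})-\mathbf{B}(\mathbf{x})|^2\,d\mathbf{x}=\sum_{l=1}^m\|f_l-B_l\|^2. \tag{2}$$

Here $\|\cdot\|$ is the norm of the space $L_2$ of real square-integrable functions on the cube. A *box* is a product of $n$ subintervals of $[0,1]$, and a *step function* is a finite linear combination of indicator functions $1_R$ of boxes $R$. We need two standard facts.

**(a)** *A uniformly bounded sequence of measurable functions on the cube that converges almost everywhere also converges in $L_2$, to the same limit.*

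**(b)** *The step functions are dense in $L_2$.*

Fact (a) is the bounded convergence theorem. Fact (b) comes directly from the definition of Lebesgue measure, as we recall for completeness. Simple functions are dense in $L_2$, so it suffices to approximate $1_A$ for a measurable set $A$. Given $\delta>0$, cover $A$ by boxes $R_1,R_2,\dots$ whose union $U$ exceeds $A$ in measure by less than $\delta$. Then $\|1_U-1_A\|^2<\delta$. By (a), $1_U$ is the $L_2$ limit of the functions $1-\prod_{i\le k}(1-1_{R_i})$, and these are step functions because an intersection of boxes is a box.

## IV Function Approximation with One Hidden Layer

The proof in [7] uses a sigmoid as a substitute for a step. We use only its left tail, as a substitute for an exponential. An *exponential sum* is a finite sum

$$P(\mathbf{x})=\sum_i c_i\,e^{\mathbf{w}_i\cdot\mathbf{x}},\qquad c_i\in\mathbf{R},\quad \mathbf{w}_i\in\mathbf{R}^n.$$

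A product of exponential sums is an exponential sum, since $e^{\mathbf{w}\cdot\mathbf{x}}e^{\mathbf{w}'\cdot\mathbf{x}}=e^{(\mathbf{w}+\mathbf{w}')\cdot\mathbf{x}}$.

**Theorem 1** (Hecht-Nielsen [7])**:** *Let $f:[0,1]^n\to\mathbf{R}^m$ have square-integrable coordinate functions, and let $\epsilon>0$. Then some three-layer backpropagation network approximates $f$ with mean squared error less than $\epsilon$.*

**Proof of Theorem 1:** Let $V$ be the closure in $L_2$ of the functions computed by networks with one output. It is a closed linear subspace. By (a), it contains the limit of any uniformly bounded sequence of its members that converges almost everywhere. We take three such limits.

*First, $V$ contains every exponential sum.* As $k\to\infty$,

$$k\,s(\mathbf{w}\cdot\mathbf{x}-\ln k)=\frac{1}{e^{-\mathbf{w}\cdot\mathbf{x}}+1/k}\;\longrightarrow\;e^{\mathbf{w}\cdot\mathbf{x}}. \tag{3}$$

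The left side is computed by a network and lies between $0$ and $e^{\mathbf{w}\cdot\mathbf{x}}$, which is bounded on the cube. Hence $e^{\mathbf{w}\cdot\mathbf{x}}\in V$, and the claim follows by linearity.

*Second, $V$ contains $e^{-P}$ for every exponential sum $P$.* Indeed, the partial sums of

$$e^{-P}=1-P+\frac{P^2}{2!}-\frac{P^3}{3!}+\cdots \tag{4}$$

are exponential sums, and on the cube they are bounded in absolute value by $e^{\max|P|}$.

*Third, $V$ contains $1_R$ for every box $R$.* Let the $j$th side of $R$ have endpoints $a_j\le b_j$, and form the exponential sum

$$P_k(\mathbf{x})=\sum_{j=1}^{n}\left(e^{k(a_j-x_j)}+e^{k(x_j-b_j)}\right). \tag{5}$$

In the interior of $R$ all the exponents are negative, so $P_k(\mathbf{x})\to0$ as $k\to\infty$. Outside the closure of $R$ some exponent is positive, so $P_k(\mathbf{x})\to\infty$. The boundary of $R$ has measure zero, and therefore

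$$e^{-P_k}\longrightarrow 1_R\quad\text{almost everywhere}. \tag{6}$$

Since $0<e^{-P_k}<1$, it follows that $1_R\in V$.

Thus $V$ contains all step functions, and $V=L_2$ by (b). For each $l$, choose a network $B_l$ with one output such that $\|f_l-B_l\|^2<\epsilon/m$. Place their hidden layers side by side, giving weight zero to the connections between different networks. The result has the form (1), and $F<\epsilon$ by (2). ∎

## V Conclusions

The proof shows why the second hidden layer of the bump construction can be dispensed with. The function $e^{-P_k}$ is itself a network with two hidden layers of exponential units. The first layer tests the $2n$ faces of the box, and the second checks that all the tests were passed. The series (4) turns the second layer into sums of products, and a product of exponential units is a single exponential unit.

The shortest earlier argument that I know also passes through exponential sums. It notes that they form an algebra containing the constants and separating points, applies the Stone–Weierstrass theorem, and approximates each exponential by sigmoids. Versions of this use of exponentials appear in Diaconis and Shahshahani [5], Cotter [3], Telgarsky [18], and Ismailov [9]. The density of continuous functions in $L_2$ then gives Theorem 1.

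Even if the approximation by sigmoids is shortened to (3), that argument leaves its main step inside the Stone–Weierstrass theorem. The usual proofs of that theorem need a polynomial approximation to $|t|$ or to a step, followed by two compactness arguments and an assembly of the approximant. One can instead use Bernstein polynomials in the variables $e^{x_j}$, at the cost of a variance estimate, uniform continuity, and a division into near and far terms. Here this work is replaced by the series (4) and an inspection of the signs in (5), and there is no intermediate approximation of continuous functions. The Stone–Weierstrass route also yields uniform approximation of continuous functions, which is not part of Theorem 1 and is not claimed here.

The ingredients of the proof are known. The limit (3) is used, for example, by Opschoor, Schwab, and Xenophontos [14, Section 7] to emulate the exponential function. Expanding a double exponential in order to reach a step is, in one variable, Phragmén's idea. The elementary proofs of the Weierstrass and Stone–Weierstrass theorems by Kuhn [10] and by Brosowski and Deutsch [2] use the related approximate steps $(1-t^p)^q$. Passing from an algebra of functions to indicators by bounded limits is familiar from the functional monotone class theorem. The contribution of this paper is to combine these ideas, through (5), into a direct proof for one hidden layer in every dimension.

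## Appendix

**Explicit weights.** The three limits can be combined into one formula. Given a box $R$, let $u_1,\dots,u_{2n}$ be the affine functions $a_j-x_j$ and $x_j-b_j$. Each is at most $1$ on the cube. For a vector $\alpha$ of $2n$ nonnegative integers, write $|\alpha|=\sum_i\alpha_i$ and $\alpha!=\prod_i\alpha_i!$. For positive integers $k$, $D$, and $C$, the network

$$G(\mathbf{x})=\sum_{|\alpha|<D}\frac{(-1)^{|\alpha|}\,C}{\alpha!}\;s\Big(k\sum_{i=1}^{2n}\alpha_iu_i(\mathbf{x})-\ln C\Big) \tag{7}$$

satisfies

$$\|G-1_R\|\le\frac{\exp(2ne^{2k})}{C}+\frac{(2ne^k)^D}{D!}+\frac{2n}{\sqrt{k}}. \tag{8}$$

The right side is made small by choosing $k$, then $D$, and then $C$. The resulting networks are very large, and no efficiency is claimed for them.

To prove (8), let $T=\sum_{r<D}(-P_k)^r/r!$. By the multinomial theorem, $T$ is obtained from (7) by replacing each $C\,s(t-\ln C)$ by $e^t$. Since $0\le e^t-C\,s(t-\ln C)\le e^{2t}/C$,

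$$|G-T|\le\frac1C\sum_\alpha\frac{e^{2k|\alpha|}}{\alpha!}=\frac{\exp(2ne^{2k})}{C}.$$

Next, $0<P_k\le2ne^k$, so Taylor's theorem gives $|T-e^{-P_k}|\le(2ne^k)^D/D!$. Finally, $e^{-P_k}=\prod_i\exp(-e^{ku_i})$, while $1_R=\prod_i1_{\{u_i<0\}}$ almost everywhere. All these factors lie in $[0,1]$, and $|\exp(-e^t)-1_{\{t<0\}}|\le e^{-|t|}$ for every real $t$. Hence

$$|e^{-P_k}-1_R|\le\sum_{i=1}^{2n}e^{-k|u_i|}\quad\text{almost everywhere}.$$

Each term on the right has squared norm at most $\int_{\mathbf{R}}e^{-2k|t|}\,dt=1/k$. The triangle inequality now gives (8).

**Other input densities.** It is remarked in [7] that the inputs need not be uniformly distributed. Let $\rho$ be any probability density on the cube, suppose that $\int|f|^2\rho\,d\mathbf{x}<\infty$, and replace $d\mathbf{x}$ by $\rho\,d\mathbf{x}$ in (2). Fact (a) still holds, and sets of Lebesgue measure zero still have measure zero. Fact (b) also holds, because in its proof $\int_{U\setminus A}\rho\,d\mathbf{x}$ tends to zero with $\delta$. The proof of Theorem 1 therefore applies unchanged.

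**Other sigmoids.** Theorem 1 remains true when $s$ is replaced by any bounded Borel function $\sigma$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. Only (3) used the form of $s$, and it can be replaced by a staircase like that of [7]. Constants belong to $V$ because of the output bias. For $\mathbf{w}\ne0$ and $c\in\mathbf{R}$, the functions $\sigma(k(\mathbf{w}\cdot\mathbf{x}-c))$ converge boundedly and almost everywhere to $1_{\{\mathbf{w}\cdot\mathbf{x}>c\}}$. Thus $V$ contains

$$\frac1k\sum_{i\ge1}1_{\{\mathbf{w}\cdot\mathbf{x}>\ln(i/k)\}},$$

a sum with only finitely many nonzero terms on the cube. This function differs from $e^{\mathbf{w}\cdot\mathbf{x}}$ by at most $1/k$. Hence $e^{\mathbf{w}\cdot\mathbf{x}}\in V$, and the rest of the proof is the same.

## References

1. Arendt, W., Batty, C. J. K., Hieber, M., and Neubrander, F., **Vector-valued Laplace Transforms and Cauchy Problems**, Second Edition, Birkhäuser, Basel, 2011.

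2. Brosowski, B., and Deutsch, F., "An elementary proof of the Stone–Weierstrass theorem", *Proc. Amer. Math. Soc.*, **81**, 89–92, 1981.

3. Cotter, N. E., "The Stone–Weierstrass theorem and its application to neural networks", *IEEE Trans. Neural Networks*, **1**, 290–295, 1990.

4. Cybenko, G., "Approximation by superpositions of a sigmoidal function", *Math. Control, Signals, and Systems*, **2**, 303–314, 1989.

5. Diaconis, P., and Shahshahani, M., "On nonlinear functions of linear combinations", *SIAM J. Sci. Statist. Comput.*, **5**, 175–191, 1984.

6. Funahashi, K., "On the approximate realization of continuous mappings by neural networks", *Neural Networks*, **2**, 183–192, 1989.

7. Hecht-Nielsen, R., "Theory of the backpropagation neural network", in Wechsler, H. [Ed.], **Neural Networks for Perception**, Vol. 2, Chapter III.3, Academic Press, 1992. Earlier version in *Proc. Int. Joint Conf. on Neural Networks*, **I**, 593–611, 1989.

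8. Hornik, K., Stinchcombe, M., and White, H., "Multilayer feedforward networks are universal approximators", *Neural Networks*, **2**, 359–366, 1989.

9. Ismailov, V. E., "Universal approximation theorem for neural networks with inputs from a topological vector space", arXiv:2409.12913, 2024.

10. Kuhn, H., "Ein elementarer Beweis des Weierstraßschen Approximationssatzes", *Arch. Math.*, **15**, 316–317, 1964.

11. Lapedes, A., and Farber, R., "How neural nets work", in Anderson, D. Z. [Ed.], **Neural Information Processing Systems**, 442–456, American Institute of Physics, New York, 1988.

12. Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S., "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function", *Neural Networks*, **6**, 861–867, 1993.

13. Monico, C., "An elementary proof of a universal approximation theorem", arXiv:2406.10002, 2024.

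14. Opschoor, J. A. A., Schwab, C., and Xenophontos, C., "Neural networks for singular perturbations", arXiv:2401.06656, 2024.

15. Park, J., and Wojtowytsch, S., "Qualitative neural network approximation over R and C: Elementary proofs for analytic and polynomial activation", arXiv:2203.13410, 2022.

16. Phragmén, E., "Sur une extension d'un théorème classique de la théorie des fonctions", *Acta Math.*, **28**, 351–368, 1904.

17. Sung, C., "Geometric separation and constructive universal approximation with two hidden layers", arXiv:2602.12482, 2026.

18. Telgarsky, M., **Deep Learning Theory Lecture Notes**, University of Illinois at Urbana-Champaign, 2021.
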